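# CONSTRAINED SIMILARITY ESTIMATION IN DATA STREAMS WITH REPEATED ACTIONS AND DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained inner product counts the pairs of actions by two users that concern the same item and have compatible meta-information, such as nearby times or places. We ask which constraints can be sketched when a user may act on an item many times. Consider n items, M updates and normalized error ε, with random bits and tables for the constraint not charged to the space.

If actions are only inserted, or expire from a sliding window, one sketch of ε⁻² polylog M bits per user serves every constraint. If actions can be deleted, the space is governed by the approximate γ₂ norm of the constraint. For n ≥ ε⁻⁴ and sufficiently long streams, our upper and lower bounds agree up to one factor log M and a slight change of ε. For small ε and enough items, the constraint "within Euclidean distance R" on a planar grid needs Θ(ε⁻²R log M) bits, while its ℓ∞ version needs only Θ(ε⁻² log⁴R log M).

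## FIELD

This paper concerns the space complexity of weighted similarity measures that are constrained by meta-information. Equivalently, it concerns the size of an equi-join with one further predicate.

## BACKGROUND

Listening histories, check-ins and network flows contain many actions of one user on one item. Each action has its own time and place, and may later be withdrawn.

Ahmed, Kutzkov and Nikitaki (US 10,713,579 B2; also *Weighted Similarity Estimation in Data Streams*, CIKM 2015) introduced time-constrained cosine similarity and named geographic location as another kind of meta-information. They split a rating into unit ratings, all with the same timestamp, and apply min-wise sampling. Their reason for not using the AMS sketch (Alon, Matias, Szegedy, JCSS 1999) is that it does not see time constraints.

Bessa et al. (PODS 2023) and Daliri et al. (*Sampling Methods for Inner Product Sketching*, PVLDB 2024) obtained error ε‖u‖‖v‖ from O(ε⁻²) coordinated samples. Their samplers need the final weight of each item in advance. Das, Gehrke and Riedewald (SIGMOD 2004) applied AMS sketches to dyadic decompositions in order to estimate interval and rectangle joins.

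Edmonds, Nikolov and Ullman (STOC 2020) showed that the approximate γ₂ norm governs linear queries under non-interactive local privacy. Ghazi et al. (NeurIPS 2023) extended this to pairwise statistics. We borrow from the former paper the idea of building hard distributions from a dual solution. Bulanek et al. (arXiv:2607.28819) use matrix factorizations in turnstile streaming and prove a lower bound on a related factorization norm.

Jayram and Woodruff (FOCS 2009) proved polynomial lower bounds for cascaded norms, another setting in which rows are aggregated before being squared. Our lower bound uses the information method of Bar-Yossef, Jayram, Kumar and Sivakumar (JCSS 2004). It is close in spirit to the Poincaré inequalities of Andoni, Jayram and Pătraşcu (SODA 2010), and it uses geometric scales as in Kane, Nelson and Woodruff (SODA 2010).

To our knowledge, none of this work determines what a given constraint costs once the unit actions carry their own meta-information.

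## SUMMARY

Let γ_α be the least γ₂ norm of a matrix within entrywise distance α of the constraint, and put

$$\Gamma_\alpha=\min_{\delta\ge0}\big(\gamma_{\alpha+\delta}+n^{1/4}\delta\big).$$

Fix η ∈ (0,1) and ε ≤ 1/4. With deletions, O_η(ε⁻²Γ²_{(1−η)ε} log²M) bits suffice (Theorem 1). If n ≥ ε⁻⁴ and M is at least a fixed polynomial in the size of the domain, every one-pass algorithm needs Ω_η(ε⁻²Γ²_{(1+η)ε} log M) bits (Theorem 2). Thus a combination of AMS sketching and uniform sampling is nearly optimal for every constraint.

Without deletions the dependence on the constraint disappears (Theorem 3), also over sliding windows (Corollary 1). Corollary 2 evaluates the bounds for time windows, squares and discs.

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 gives the update procedure of the sketch in Theorem 3.

## DETAILED DESCRIPTION

Let X be a finite set of *tags*, the possible values of the meta-information. A *constraint* is a matrix Ω ∈ [0,1]^{X×X} with largest entry 1. Its columns are denoted Ω_y.

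An *action* is a pair (i,x) ∈ [n]×X. User u holds u_{ix} copies of (i,x). Put u_i = Σ_x u_{ix}, |u| = Σ_i u_i and ‖u‖² = Σ_i u_i². Define

$$uv_\Omega=\sum_{i}\sum_{x,y}u_{ix}v_{iy}\,\Omega(x,y),\qquad \cos_\Omega(u,v)=\frac{uv_\Omega}{\|u\|\,\|v\|}.$$

When each user has a single tag per item, these are the measures of Ahmed et al.

A stream has at most M updates. Each inserts one action or deletes one that is present. An *ε-estimate* is a number within ε‖u‖‖v‖ of uv_Ω. Throughout, 0 < ε ≤ 1/4 and M ≥ max(n|X|, 1/ε). Space means the number of bits kept between updates. A read-only random string and read-only tables depending on Ω are free, in both upper and lower bounds.

An AMS sketch gives the norms within a factor 1 ± O(ηε) in O_η(ε⁻² log M) bits. Estimating cos_Ω is therefore the same problem, up to that additive cost and a factor 1+η in ε.

The γ₂ norm of a matrix Q is

$$\gamma(Q)=\min\{\max_x\|a_x\|\cdot\max_y\|b_y\| : Q(x,y)=\langle a_x,b_y\rangle\}.$$

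Thus γ_α = min{γ(Q) : ‖Ω−Q‖_∞ ≤ α}. Matrix norms ‖·‖₁ and ‖·‖_∞ are entrywise. Since γ(Q) ≥ ‖Q‖_∞, we have Γ_α ≥ 1−α.

### Factorization Approach

**Theorem 1.** *Let η ∈ (0,1), α = (1−η)ε and δ ∈ [0,1]. In streams with deletions, an ε-estimate can be computed with probability 0.9 from sketches of*

$$O_\eta\big(\varepsilon^{-2}(\gamma_{\alpha+\delta}^2\log M+\sqrt n\,\delta^2\log^2M)\big)$$

*bits per user. In particular, O_η(ε⁻²Γ_α² log²M) bits suffice, and so do O_η(ε⁻²γ_α² log M) bits.*

*Proof.* Write Ω = Ω₁+Ω₂+Ω₃ with γ(Ω₁) = γ_{α+δ}, ‖Ω₂‖_∞ ≤ δ and ‖Ω₃‖_∞ ≤ α. Ignoring Ω₃ costs at most α‖u‖‖v‖. We estimate each of the other parts within ηε‖u‖‖v‖/2.

Factor Ω₁(x,y) = ⟨a_x,b_y⟩ optimally. Let U = (Σ_x u_{ix}a_x)_i and V = (Σ_y v_{iy}b_y)_i. Then uv_{Ω₁} = ⟨U,V⟩ and ‖U‖‖V‖ ≤ γ(Ω₁)‖u‖‖v‖. For a random sign vector s, the product ⟨s,U⟩⟨s,V⟩ has mean ⟨U,V⟩ and variance at most 2‖U‖²‖V‖². Hence O_η(1+γ(Ω₁)²/ε²) such counters suffice.

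The factorization can be taken in dimension |X|, and γ(Ω₁) ≤ γ(Ω) ≤ √|X|. Rounding the increments of each counter to O_η(log M) bits therefore causes negligible error.

If δ ≤ ηε/2, ignore Ω₂. Otherwise draw k independent uniform actions of each user. For a pair of actions (i,x), (i′,y), put φ = |u||v|·1[i=i′]·Ω₂(x,y), and average φ over the k² sampled pairs. The mean is uv_{Ω₂}. By the variance formula for two-sample U-statistics, the variance is at most

$$\delta^2\Big(\frac{|u||v|}{k^2}\sum_i u_iv_i+\frac{|u|}{k}\sum_i u_iv_i^2+\frac{|v|}{k}\sum_i u_i^2v_i\Big)\le\delta^2\Big(\frac n{k^2}+\frac{2\sqrt n}{k}\Big)\|u\|^2\|v\|^2 .$$

So k = O(√n δ²/(ηε)²) suffices.

The samples come from O(k) copies of the L₁ sampler of Jayaram and Woodruff (*Perfect L_p Sampling in a Data Stream*, FOCS 2018). With a free random string, this sampler uses O(log²M) bits under insertions and deletions and fails with probability at most 1/2. Otherwise it returns a coordinate with probability proportional to its value, up to an additive M^{−c} for any chosen constant c. ∎

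### Lower Bound under Deletions

For a distribution π on X, write ‖r‖²_π = Σ_x π(x)r(x)². The first lemma combines duality with Pietsch's factorization argument.

**Lemma 1.** *For 0 ≤ α ≤ 1/2 there are vectors ψ_y ∈ ℝ^X, one for each y ∈ X, and a distribution π on X such that*

$$\sum_y\big(\langle\psi_y,\Omega_y\rangle-\alpha\|\psi_y\|_1\big)=\Gamma_\alpha,\tag{1}$$

*and, for every r ∈ ℝ^X,*

$$\sum_y|\langle\psi_y,r\rangle|\le\sqrt2\,\|r\|_\pi,\qquad 
\sum_y\Big(\|\psi_y\|_1\sum_x|\psi_y(x)|\,r(x)^2\Big)^{1/2}\le\sqrt2\,n^{1/4}\|r\|_\pi.\tag{2}$$

*Proof.* The norm 𝒩(Q) = min_{Q′}(γ(Q′)+n^{1/4}‖Q−Q′‖_∞) has dual norm max(γ*(Ψ), n^{−1/4}‖Ψ‖₁), where γ* is dual to γ. Also Γ_α = min{𝒩(Ω−Q) : ‖Q‖_∞ ≤ α}. The minimax theorem gives a matrix Ψ with γ*(Ψ) ≤ 1 and ‖Ψ‖₁ ≤ n^{1/4} whose columns ψ_y satisfy (1).

Put c(r) = Σ_y|⟨ψ_y,r⟩|. Given finitely many vectors r_k, let a_x = (r_k(x))_k and b_y = (c(r_k) sign⟨ψ_y,r_k⟩)_k. Then

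$$\sum_kc(r_k)^2=\sum_{x,y}\Psi(x,y)\langle a_x,b_y\rangle\le\max_x\|a_x\|\Big(\sum_kc(r_k)^2\Big)^{1/2}.$$

Thus Σ_k(r_k(x)²−c(r_k)²) ≥ 0 for some x. The convex cone generated by the vectors (r(x)²−c(r)²)_x therefore misses the open negative orthant. Separation gives a distribution π₁ with c(r) ≤ ‖r‖_{π₁} for all r.

Let π₂(x) = Σ_y|ψ_y(x)|/‖Ψ‖₁. By Cauchy–Schwarz, the second sum in (2) is at most ‖Ψ‖₁‖r‖_{π₂}. Take π = (π₁+π₂)/2. ∎

The next lemma is the main step. It bounds what a message reveals about a large batch of actions in terms of what it reveals about a single action, when both are hidden under a uniform mask.

Let G = ℤ_W^X, with unit vectors e_x. For each A ∈ G let P_A be a distribution on a finite set of messages. With A uniform and 0/0 = 0, put

$$\Delta_x=\mathbb E_A\sum_m\frac{(P_{A+e_x}(m)-P_A(m))^2}{P_{A+e_x}(m)+P_A(m)}.$$

Let Z ∼ Poi(λ) denote a vector of independent Poisson variables with means λ_x. For a test g with values in [0,1], let p_g(λ) = 𝔼 g(m,B). Here B is uniform in G, Z ∼ Poi(λ) is independent of B, and m ∼ P_{B+Z}.

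**Lemma 2.** *There is a random vector r, depending only on the family (P_A), with 𝔼 r(x)² ≤ 2Δ_x and the following property. Suppose λ⁰, λ¹ ≥ β ≥ 0 coordinatewise, and ν = λ¹−λ⁰ vanishes wherever β does. Then for every test g,*

$$|p_g(\lambda^1)-p_g(\lambda^0)|\le\mathbb E|\langle\nu,r\rangle|+\Big(\sum_x\frac{\nu(x)^2\Delta_x}{\beta(x)}\Big)^{1/2}.$$

*Proof.* Define

$$\rho_x(m,A)=\frac{P_{A+e_x}(m)-P_A(m)}{P_{A+e_x}(m)+P_A(m)}.$$

For A uniform and m ∼ P_A, put r′(x) = ρ_x(m,A−e_x) and r(x) = ρ_x(m,A)+r′(x). Shifting A shows that 𝔼[ρ_x(m,A)²+r′(x)²] = Δ_x. Hence 𝔼 r(x)² ≤ 2Δ_x and 𝔼 r′(x)² ≤ Δ_x.

For bounded F and λ_x > 0, Poisson variables satisfy

$$\frac{\partial}{\partial\lambda_x}\mathbb EF(Z)=\mathbb E[F(Z+e_x)-F(Z)]=\frac{\mathbb E[F(Z)(Z_x-\lambda_x)]}{\lambda_x}.\tag{3}$$

Let λ = λ⁰+tν with t ∈ [0,1], and let H(m,A) = 𝔼_Z g(m,A−Z). The vector A = B+Z is uniform and independent of Z, so (3) gives

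$$\begin{aligned}\frac{d}{dt}p_g(\lambda)&=\sum_x\nu(x)\,\mathbb E_A\sum_m\big(P_{A+e_x}(m)-P_A(m)\big)H(m,A)\\
&=\sum_x\nu(x)\,\mathbb E\big[\rho_x(m,A)H(m,A)+r'(x)H(m,A-e_x)\big]\\
&=\mathbb E\big[H(m,A)\langle\nu,r\rangle\big]+\mathbb E\sum_x\nu(x)r'(x)\big(H(m,A-e_x)-H(m,A)\big).\end{aligned}$$

The first term has absolute value at most 𝔼|⟨ν,r⟩|.

For the second term, fix m and A and apply (3) to F(z) = g(m,A−z). The variables (Z_x−λ_x)/√λ_x are orthonormal, so Bessel's inequality gives

$$\sum_x\lambda_x\big(H(m,A-e_x)-H(m,A)\big)^2\le\mathbb EF(Z)^2\le1.$$

By Cauchy–Schwarz and λ ≥ β, the second term has absolute value at most (Σ_x ν(x)²Δ_x/β(x))^{1/2}. Integrate over t. ∎

**Theorem 2.** *For each η ∈ (0,1) there are constants c_η, C_η > 0 such that the following holds. Let α = (1+η)ε, n ≥ ε⁻⁴ and M ≥ C_η(n|X|)⁶. Every one-pass algorithm that returns an ε-estimate with probability at least 0.66 on streams with deletions uses*

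$$S\ge c_\eta\,\varepsilon^{-2}\,\Gamma_\alpha^2\log M$$

*bits. This holds even if v performs a single action.*

*Proof.* Take ψ_y and π from Lemma 1. Put J = ⌊(log₂M)/3⌋ and W = ⌊M^{1/3}⌋.

*Step 1: a cell about which the algorithm knows little.* A *cell* is a pair c = (j,i) with 0 ≤ j < J and i ∈ [n]. Order the cells by decreasing j, breaking ties arbitrarily.

Independently for each cell, draw a uniform mask B^c ∈ G and a vector ξ^c. The vector ξ^c is 0 with probability 1/2 and e_x with probability π(x)/2. Let A^c = B^c+ξ^c, with coordinates represented in {0,…,W−1}. For every cell and tag, insert 2^j A^c_x copies of (i,x) for user u.

Let σ be the resulting memory state and ℛ the random string. Measure information in nats. By the chain rule,

$$\sum_cI(\sigma;\xi^c\mid \mathcal R,\text{ all masks},\ \xi^{<c})\le S.$$

Fix a cell c = (j,i) whose term is at most S/(nJ). Let the message m consist of σ, ℛ, the masks of all other cells, and ξ^{<c}. Let P_A be the law of m when A^c is set to A. The components of m other than σ are independent of (B^c,ξ^c), so I(m;ξ^c | B^c) ≤ S/(nJ).

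For any distributions P, Q and P̄,

$$\sum\frac{(P-Q)^2}{P+Q}\le2\|\sqrt P-\sqrt Q\|^2\le4\,\mathrm{KL}(P\|\bar P)+4\,\mathrm{KL}(Q\|\bar P).$$

Apply this to P_{B+e_x} and P_B, with P̄ the law of m given B^c = B. Averaging over B and x ∼ π gives

$$\kappa:=\sum_x\pi(x)\Delta_x\le8\,I(m;\xi^c\mid B^c)\le\frac{8S}{nJ}.\tag{4}$$

*Step 2: two batches for each column.* Let d_y = ⟨ψ_y,Ω_y⟩ and Y = {y : d_y > α‖ψ_y‖₁}. By (1), d := Σ_{y∈Y} d_y ≥ Γ_α > 0.

Put θ = η/20 and L = 200√n/θ². For y ∈ Y define

$$\nu_y=\frac{\alpha L}{d_y}\psi_y,\qquad\beta_y(x)=\frac{\theta L\,|\psi_y(x)|}{\|\psi_y\|_1},\qquad\lambda_y^1=\nu_y^++\beta_y,\qquad\lambda_y^0=\nu_y^-+\beta_y,$$

where ν^± are the positive and negative parts. Since ‖ν_y‖₁ ≤ L,

$$\langle\lambda_y^1-\lambda_y^0,\Omega_y\rangle=\alpha L,\qquad\|\lambda_y^0\|_1+\|\lambda_y^1\|_1\le(1+2\theta)L.\tag{5}$$

*Step 3: the algorithm distinguishes the batches.* Replace ξ^c by Z ∼ Poi(λ_y^b), where b ∈ {0,1}. Knowing only m, B^c and y, continue the stream as follows:

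1. Delete the actions corresponding to all masks and to ξ^{<c}.
2. Insert the action (i,y) for user v.

The whole stream has at most 2·2^J n|X|W+1 ≤ M updates. The probability that some addition modulo W wrapped around is at most (nJ+2L)/W, which is at most 0.01 if C_η is large.

Without wrap-around, all deletions are legal. What remains of u, divided by 2^j, is the batch Z on item i together with a total weight of at most 1+1/2+1/4+… = 2 on each item. Therefore ‖v‖ = 1 and

$$2^{-j}\|u\|\le\|Z\|_1+2\sqrt n,\qquad|2^{-j}uv_\Omega-\langle Z,\Omega_y\rangle|\le2 .$$

Both ‖Z‖₁ and ⟨Z,Ω_y⟩ have variance at most 2L. Since √n ≥ ε⁻², we have θεL ≥ √(200L). So with probability at least 0.98 both lie within θεL of their means. Also 2 ≤ θεL and 2√n ≤ θL.

On these events, a correct output divided by 2^j lies within ε‖λ_y^b‖₁+4θεL of ⟨λ_y^b,Ω_y⟩. By (5), the radii for b = 0 and b = 1 sum to at most (1+10θ)εL. This is less than the distance αL between the centers.

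Thresholding the output thus gives a test g_y(m,B^c) that recovers b with probability at least 0.63. Hence

$$p_{g_y}(\lambda_y^1)-p_{g_y}(\lambda_y^0)\ge1/4\qquad\text{for every }y\in Y.$$

*Step 4: averaging.* Apply Lemma 2 and average over y ∈ Y with weights d_y/d. The vector r is the same for all y, and 𝔼‖r‖²_π ≤ 2κ. Using (2) for r and for the vector (√Δ_x)_x,

$$\begin{aligned}\frac14&\le\frac{\alpha L}{d}\,\mathbb E\sum_y|\langle\psi_y,r\rangle|+\frac{\alpha}{d}\sqrt{\frac L\theta}\sum_y\Big(\|\psi_y\|_1\sum_x|\psi_y(x)|\Delta_x\Big)^{1/2}\\
&\le\frac{\alpha\sqrt\kappa}{d}\Big(2L+n^{1/4}\sqrt{2L/\theta}\Big)=O_\eta\Big(\frac{\varepsilon\sqrt{n\kappa}}{\Gamma_\alpha}\Big).\end{aligned}$$

With (4), this gives S ≥ c_η ε⁻²Γ_α² log M. ∎

If in addition n^{1/4} ≥ γ₀/(ηε), then Γ_{(1+η)ε} ≥ γ_{(1+2η)ε}. For that many items, AMS on the best factorization is optimal up to a constant factor and the slight change of ε.

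### Streams without Deletions

A sampler must keep some early actions on an item before it knows whether the item will become heavy. We therefore sample each action according to its *rank*, which is j if it is the user's j-th action on that item.

Ranks are estimated by CountSketch (Charikar, Chen, Farach-Colton, ICALP 2002) on nested subsamples, following Indyk and Woodruff (STOC 2005). The estimates are crude. The construction ensures that their errors introduce no bias.

**Theorem 3.** *For streams without deletions there is a sketch of ε⁻² polylog M bits per user that does not depend on Ω. For every constraint Ω, the sketches of u and v yield an ε-estimate with probability 0.9.*

*Proof.* Let K = ⌈Cε⁻² log⁶M⌉ for a large constant C. Assume first that each user knows a number N_u ∈ [‖u‖, 4‖u‖]. For the O(log M) integer *levels* ℓ from −⌈log₂K⌉ to ⌈2log₂(8M)⌉, put

$$p_\ell=\min(1,2^{-\ell}),\qquad T_\ell=\frac{N_u}{\sqrt{2^\ell K}},\qquad q_\ell=\min\Big(1,\frac{2^{-\ell}}{p_\ell T_\ell}\Big).$$

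The first threshold T_ℓ is at least N_u and the last is at most 1/2. Primes denote the corresponding quantities for v.

The users share independent uniform values h(i) ∈ [0,1]. Let I_ℓ = {i : h(i) ≤ p_ℓ}. At each level, a user keeps a CountSketch of the counts of the items in I_ℓ. It has O(log M) rows of 100K buckets, with shared hash functions ℋ. Every action e has its own uniform coin χ_e ∈ [0,1].

```
FIG. 1.  On arrival of action e = (i, x):
  add 1 to item i in the CountSketch of each level l with h(i) <= p_l
  for each level l with h(i) <= p_l, in increasing order:
      if the level-l estimate of i is >= T_l, or l is the last level:
          if chi_e <= q_l, store (i, x, l)
          stop
```

For an action e of rank j on item i, define ĵ_ℓ(e) as j plus the median, over rows, of the signed contribution of the *other* items of I_ℓ to the bucket of i at that moment. This is the CountSketch estimate when i ∈ I_ℓ. It is also defined when i ∉ I_ℓ, and it does not depend on h(i).

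Let ℓ(e) be the first level with ĵ_ℓ(e) ≥ T_ℓ, or the last level if there is none. The sets I_ℓ are nested, so e is stored exactly when h(i) ≤ p_{ℓ(e)} and χ_e ≤ q_{ℓ(e)}.

The estimate is Σ_i Y_i, where

$$Y_i=\sum_{e,f}\frac{\Omega(x_e,y_f)}{\min(p_{\ell(e)},p_{\ell(f)})\,q_{\ell(e)}\,q'_{\ell(f)}}$$

and the sum runs over the stored actions e of u and f of v on item i.

Let ω_i consist of h(i) and the coins of all actions on i. The levels of these actions do not depend on ω_i. Conditioned on everything except ω_i, the mean of Y_i is therefore exactly t_i = Σ_{x,y}u_{ix}v_{iy}Ω(x,y).

*Accuracy of the levels.* Fix e and ℓ. The sum Σ_{i′∈I_ℓ∖{i}} min(1, u_{i′}²/T_ℓ²) has mean at most K, and it exceeds 2K with probability at most exp(−K/3). Suppose it is at most 2K. Use a union bound for items with count at least T_ℓ and Chebyshev's inequality for the others. Then a single row errs by more than T_ℓ/2 with probability at most 8/100.

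Let 𝒢_i be the event that, for both users, all estimates for actions on i are within half the respective threshold. This event does not depend on ω_i. By the median trick and a union bound, all 𝒢_i hold with probability 0.99. On 𝒢_i, an action of level ℓ has rank in [T_ℓ/2, 3T_ℓ].

*Space.* At most 4N_u²/T_ℓ² items have count at least T_ℓ/2. So at most 12·2^ℓKT_ℓ actions have rank in [T_ℓ/2, 3T_ℓ]. Each passes both tests of level ℓ with probability p_ℓq_ℓ ≤ 2^{−ℓ}/T_ℓ. By Markov's inequality, O(K log M) actions are stored with probability 0.98.

*Variance of one item.* Put D_i = (Y_i−t_i)1_{𝒢_i}. Condition on everything except ω_i, and assume 𝒢_i. Split Y_i into O(log²M) blocks according to the pair of levels (ℓ,ℓ′).

Let w = Σ_e 1[χ_e ≤ q_ℓ]/q_ℓ, summed over the level-ℓ actions of u on i. Define w′ likewise for v and ℓ′. In a nonempty block, w has at most 3T_ℓ terms and T_ℓ ≤ 2u_i. Hence

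$$\operatorname{Var}w\le3T_\ell^2\min(1,2^\ell)\le3N_u^2/K,\qquad\mathbb Ew^2\le12T_\ell^2\le48u_i^2 .$$

If ℓ ≥ max(1,ℓ′), the block has second moment at most 2^ℓ·𝔼w²·𝔼w′² = O(N_u²v_i²/K). The case ℓ′ ≥ max(1,ℓ) is symmetric.

If ℓ,ℓ′ ≤ 0, only the coins are random, and all covariances between terms are nonnegative. The variance of the block is then at most

$$\operatorname{Var}(ww')\le\operatorname{Var}w\cdot\mathbb Ew'^2+\mathbb Ew^2\cdot\operatorname{Var}w'.$$

In every case the variance is O((N_u²v_i²+N_v²u_i²)/K). Adding standard deviations over blocks, and then summing over items,

$$\sum_i\mathbb ED_i^2=O(\log^4M/K)\,\|u\|^2\|v\|^2.$$

*Covariances.* Condition on ℋ. If i ≠ i′ share no bucket, then D_{i′} does not depend on ω_i, and so 𝔼[D_iD_{i′} | ℋ] = 0. Two items share a bucket with probability O(log²M/K).

For such pairs, bound Y_i by the sum Ȳ_i in which each pair of actions is tested and counted at every pair of levels. This sum depends only on ω_i and has mean O(log²M)u_iv_i. By independence of ω_i and ω_{i′},

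$$\mathbb E\big[|D_iD_{i'}|\ \big|\ \mathcal H\big]=O(\log^4M)\,u_iv_iu_{i'}v_{i'}.$$

Altogether 𝔼(Σ_i D_i)² = O(log⁶M/K)‖u‖²‖v‖². Chebyshev's inequality gives the required accuracy with probability 0.99.

Finally, run one copy of the sketch for each power of two N_u ≤ 4M, and abandon any copy that exceeds the space bound. At the end, an independent AMS estimate of ‖u‖ selects a valid copy with probability 0.99. ∎

**Corollary 1.** *Theorem 3 also holds when only the actions in a sliding window of fixed length count, with the norms taken over the window.*

*Proof.* The smooth histogram of Braverman and Ostrovsky (FOCS 2007) maintains O(log M) starting times in polylog M bits. With high probability, the suffix beginning at one of these times contains the window and has ℓ₂ norm within a constant factor of the window's norm.

Run this structure for each user with independent randomness, and run the sketch of Theorem 3 from each retained starting time. Append the arrival time to each tag. At query time, multiply Ω by the indicator that both actions lie in the window. Rescale ε by a constant. ∎

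### Evaluation for Time and Location Constraints

Let τ, R ≥ 4 be integers. Times range over [N] with N ≥ 8τ. Locations range over [N]² with N ≥ 8R.

TABLE 1

| Constraint | Ω(x,y) = 1 when | Cost Φ |
|---|---|---|
| Time window | 0 ≤ y−x ≤ τ | log²τ |
| Square | ‖y−x‖_∞ ≤ R | log⁴R |
| Disc | ‖y−x‖₂ ≤ R | R |

**Corollary 2.** *Let ε ≤ 1/10, n ≥ ε⁻⁴ and M ≥ C(n|X|)⁶. For each constraint in Table 1, an ε-estimate under deletions requires Ω(ε⁻² min(Φ,√n) log M) bits. This bound is tight if n ≥ Φ², and tight up to a factor log M otherwise.*

*Proof.* Take η = 1/2. We have Γ_{0.15} ≥ min(γ_{1/5}, n^{1/4}/20) and Γ₀ ≤ min(γ₀, n^{1/4}). By Theorems 1 and 2, it suffices to show γ₀ = O(√Φ) and γ_{1/5} = Ω(√Φ). These orders of growth are familiar from Lebesgue constants of Fourier sums, and we verify them directly. Write Ω(x,y) = 1[y−x ∈ 𝒦].

For the upper bounds, partition each translate x+𝒦 into maximal dyadic cubes. If at most s cubes of a given side occur in any row, these cubes contribute a matrix of γ₂ norm at most √s.

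- An interval uses at most two cubes at each of O(log τ) scales.
- A disc uses O(R/2^k) squares of side 2^k, which gives O(√R) in total.
- The square is a tensor product of two interval constraints.

For the lower bounds, let ψ be supported in [−2τ,2τ] or [−2R,2R]². Put Ψ(x,y) = ψ(y−x) on the rows x with x+supp ψ ⊆ X, and zero on the other rows. The retained rows form at least a quarter of X. The operator norm of Ψ is at most the supremum ‖ψ̂‖_∞ of the Fourier series of ψ. Hence ⟨Ψ,Q⟩ ≤ |X|‖ψ̂‖_∞γ(Q) for every Q, and

$$\gamma_{1/5}\ge\frac{\sum_{z\in\mathcal K}\psi(z)-\|\psi\|_1/5}{4\|\hat\psi\|_\infty}.\tag{6}$$

For the window, take ψ(z) = 1/z for 1 ≤ |z| ≤ τ. The partial sums of Σ sin(zt)/z are uniformly bounded, and Σ_𝒦ψ = ‖ψ‖₁/2 = Θ(log τ).

For the square, take ψ(a,b) = 1/((a+R)(b+R)) for 1 ≤ |a+R|, |b+R| ≤ R. Then ‖ψ̂‖_∞ = O(1) and Σ_𝒦ψ = ‖ψ‖₁/4 = Θ(log²R).

For the disc, let f(a) = √(R²−a²), Λ(t) = max(0,1−|t|) and g(t) = Λ(t−1)−Λ(t+1). Take ψ(a,b) = g(f(a)−b) for |a| ≤ R/2. For each such a, the function ψ has mass +1 inside the disc and mass −1 outside it. So Σ_𝒦ψ = ‖ψ‖₁/2 = Θ(R). Poisson summation in b gives

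$$\hat\psi(s,t)=\sum_{\zeta\in t+\mathbb Z}\hat g(\zeta)\sum_{|a|\le R/2}e^{2\pi i(sa+\zeta f(a))},\qquad|\hat g(\zeta)|=O(\min(|\zeta|,\zeta^{-2})).$$

Van der Corput's test (Titchmarsh, *The Theory of the Riemann Zeta-Function*, Theorem 5.9) bounds an exponential sum of length R by O(R√μ+1/√μ) when the second derivative of its phase has order μ throughout. Here μ = |ζ|/R, so for ζ ≠ 0 the inner sum is O(√R(|ζ|^{1/2}+|ζ|^{−1/2})). Summing over ζ gives ‖ψ̂‖_∞ = O(√R).

In all three cases, (6) gives the claim. ∎

The results have the following limits. The lower bound needs different tags on the same item, so it does not apply to ratings with a single timestamp. One factor log M remains open when the sampling term of Theorem 1 dominates. The logarithmic factors in Theorem 3 have not been optimized, and no experiments are reported.

**What is claimed is:**

1. With deletions, n ≥ ε⁻⁴ and M ≥ C_η(n|X|)⁶, the space for an ε-estimate under any constraint lies between Ω_η(ε⁻²Γ²_{(1+η)ε} log M) and O_η(ε⁻²Γ²_{(1−η)ε} log²M) bits, in the model defined above.

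2. In the setting of claim 1, with ε ≤ 1/10 and n ≥ Φ², the space for each constraint of Table 1 is Θ(ε⁻²Φ log M) bits.

3. Without deletions, including over a sliding window, ε⁻² polylog M bits per user suffice for every constraint, and the sketch does not depend on the constraint.
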